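\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Three Tours from a Steiner Cycle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Iwata, Newman and Ravi proved that an unweighted graph on $n$ vertices
has a TSP tour of length at most $4n/3$ if the odd-degree vertices of
some spanning tree lie on one simple cycle. Their proof runs one of two
algorithms, depending on the length of the cycle. We replace this case
analysis by a single identity: two copies of the tree and two copies of
a graph with $n$ edges split into three tours. The shortest has length
at most $(4n-2)/3$, which is best possible, and it can be found in
linear time once the tree and the cycle are given. The same three tours
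also give the tradeoff that these authors obtained for cycles with
repeated vertices.
\end{abstract}

\section{Introduction}

In graph-TSP we are given a connected, unweighted, undirected graph
$G=(V,E)$ with $n\geq 3$ vertices. A \emph{tour} is a closed walk
through all the vertices, and we look for a tour with as few steps as
possible. This note gives a simpler proof of the main theorem of Iwata,
Newman and Ravi~\cite[Theorem~1]{INR}, which turns a spanning tree and
a simple cycle through its odd-degree vertices into a tour of length at
most $4n/3$.

\subsection{Background}

The algorithm of Christofides~\cite{Chr} and Serdyukov~\cite{Ser} has
approximation ratio $3/2$. For graph-TSP this ratio was lowered by
Oveis Gharan, Saberi and Singh~\cite{OSS}, by M\"omke and
Svensson~\cite{MS}, by Mucha~\cite{Muc}, and by Seb\H{o} and
Vygen~\cite{SV}, who reached $7/5$. Recent preprints give $89/64$ in
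general~\cite{GST} and $17/13$ for subcubic graphs~\cite{WY}.

Every tour has length at least $n$, so a tour of length at most $4n/3$
meets the conjectured ratio $4/3$. Such tours exist in 2-connected
subcubic graphs~\cite{MS} and in 2-connected graphs with a Hamiltonian
path. The second result is due to Gupta~\cite{Gup}, and it is the first
application of the theorem in~\cite{INR}.

\section{Steiner Cycles}

We regard subgraphs and walks as multisets of edges of $G$. The sum
$A+B$ adds multiplicities, and $2A=A+A$. The length $\ell(A)$ and the
degrees in $A$ are counted with multiplicity. An \emph{odd vertex} of
$A$ is a vertex of odd degree in $A$. The next definition is adapted
from~\cite{INR}.

\begin{definition}
Let $T$ be a spanning tree of $G$. A \emph{Steiner cycle for $T$} is a
simple cycle of $G$ that passes through every odd vertex of $T$. An
\emph{approximate Steiner cycle for $T$} is a closed walk $C$ that
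passes through every odd vertex of $T$. We write $|C|$ for the number
of distinct vertices on $C$.
\end{definition}

The main proof uses two textbook facts~\cite{BM}. First, every graph
has an even number of odd vertices. Second, by Euler's theorem, a
connected multiset of edges with no odd vertex is the edge multiset of
a closed walk, and this walk can be found in linear time. We therefore
also call a multiset a \emph{tour} if it is connected, spans $V$ and
has no odd vertex.

\subsection{Our Approach}

The simplest earlier proof that we know is the original one. It
compares $|C|$ with the threshold $2n/3$. Above the threshold, it
contracts $C$, finds a second spanning tree in the contracted graph,
doubles that tree and expands $C$ again. Otherwise it adds to $T$ a
short matching of the odd vertices in the shortest-path metric. Each
case has its own estimate.

We instead write down three tours and add them. Their total length is
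exactly $4n-2$, whatever the length of the cycle. This removes the
threshold, the two cases, the contraction, the second spanning tree and
the passage to a matching. The only inequality left is that the least
of three numbers is at most their mean.

The original proof is already short, and we keep its underlying idea.
Two of our tours are of Christofides' type, and the third is a version
of the doubled-tree tour of~\cite{INR}. What we simplify is how the
tours are built and counted. Section~\ref{sec:discussion} shows that
none of the three can be left out.

The tools are also known. Splitting a cycle into two alternating sets
of arcs is the standard step in the analysis of Christofides'
algorithm, and it lies behind the bound on the matching stated
in~\cite{INR}. Averaging over several tours is common in this subject;
see, for example, \cite{BSSS,MS}. A similar choice among three
candidates, given by a 3-coloring of the faces, yields the bound $4n/3$
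for 3-connected cubic bipartite planar graphs~\cite{CLS}.

\subsection{Overview of the Results}

Section~\ref{sec:main} contains the whole proof of the main theorem.
Section~\ref{sec:leaves} recovers its applications to sufficiently
connected graphs that have a Hamiltonian path or a spanning tree with
few leaves. Section~\ref{sec:tradeoff} treats approximate Steiner
cycles by changing the weights in the average.
Section~\ref{sec:discussion} gives two examples. One shows that the
bound is tight, and the other answers the closing question
of~\cite{INR} in the negative.

\section{Three Tours from a Steiner Cycle}\label{sec:main}

Since $G$ is unweighted, every spanning tree is a minimum spanning
tree. The following statement thus contains Theorem~1 of~\cite{INR}.

\begin{theorem}\label{thm:main}
Given a spanning tree $T$ of $G$ and a simple cycle $C$ through all odd
vertices of $T$, we can construct a tour of length at most $(4n-2)/3$.
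\end{theorem}

\begin{proof}
Root $T$ at a vertex of $C$, and let $F$ consist of the edges that join
the vertices outside $C$ to their parents. Following parents leads from
any vertex to $C$, so $C+F$ is connected and spanning. It has $n$
edges, one for each vertex.

As $T$ has an even number of odd vertices, we can go once around $C$
and color its edges red and blue, changing color exactly at these
vertices. The red set $R$ and the blue set $B$ then each have the same
odd vertices as $T$. So $T+R$, $T+B$ and $C+2F$ have no odd vertex.
Each contains $T$ or $C+F$, so all three are tours. Finally,
\begin{equation}\label{eq:sum}
(T+R)+(T+B)+(C+2F)\;=\;2T+2(C+F).
\end{equation}
The right side has $2(n-1)+2n$ edges, so the shortest of the three
tours has length at most $(4n-2)/3$.
\end{proof}

The construction makes one pass over $T$, makes one pass over $C$ and
finds one Euler walk, so it takes $O(n)$ time. It looks at no other
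edge of $G$.

\section{Graphs with a Hamiltonian Path or a Tree with Few Leaves}
\label{sec:leaves}

The deduction in this section is that of~\cite[Theorems~2 and~3]{INR}.
It uses Dirac's theorem~\cite{Dir}: if $c\geq 2$ and $G$ is
$c$-vertex-connected, then any set of at most $c$ vertices lies on a
simple cycle.

\begin{corollary}
Let $k\geq 2$. If $G$ is $2(k-1)$-vertex-connected and has a spanning
tree with at most $k$ leaves, then it has a tour of length at most
$(4n-2)/3$. In particular, this bound holds for every
2-vertex-connected graph with a Hamiltonian path.
\end{corollary}

\begin{proof}
The tree $T$ satisfies $\sum_v(\deg_T(v)-2)=-2$, so at most $k-2$ of
its vertices have degree three or more. Hence it has at most $2k-2$ odd
vertices. Dirac's theorem gives a Steiner cycle for $T$, and
Theorem~\ref{thm:main} applies. A Hamiltonian path is the case $k=2$.
\end{proof}

\section{Tradeoff for Approximate Steiner Cycles}\label{sec:tradeoff}

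When the cycle repeats vertices, we give the third tour more weight.
This proves Theorem~9 of~\cite{INR}, again with no case distinction on
$|C|$. The bound is meaningful only for $\gamma<3$.

\begin{theorem}
Let $0\leq\gamma<3$. Given a spanning tree $T$ and an approximate
Steiner cycle $C$ for $T$ with $\ell(C)\leq(1+\gamma)|C|$, we can
construct a tour of length at most $4n/(3-\gamma)$.
\end{theorem}

\begin{proof}
For $\gamma>1$ the bound exceeds $2n$ and the tour $2T$ suffices, so
let $\gamma\leq 1$. Define $F$ as before; it has $n-|C|$ edges. Mark
one visit of $C$ to each odd vertex of $T$, and color the steps of $C$
so that the color changes exactly at the marked visits. A marked visit
adds $1$ to the degree of its vertex in each color, and any other visit
adds $0$ or $2$. Thus $R$ and $B$ again have the same odd vertices as
$T$, and $T+R$, $T+B$ and $C+2F$ are tours. Their lengths
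$\ell_1,\ell_2,\ell_3$ satisfy
\[
\ell_1+\ell_2=2(n-1)+\ell(C),\qquad \ell_3=\ell(C)+2(n-|C|).
\]
Therefore
\[
(1-\gamma)(\ell_1+\ell_2)+(1+\gamma)\ell_3
=4n-2(1-\gamma)+2\bigl(\ell(C)-(1+\gamma)|C|\bigr)\leq 4n.
\]
The three weights are nonnegative and sum to $3-\gamma$, so the
shortest of the three tours meets the bound.
\end{proof}

\section{Discussion}\label{sec:discussion}

Could the bound be lowered, or one of the tours be dropped? The
standard example with three paths rules out both. Join two vertices
$u,v$ by internally disjoint paths $P_1,P_2,P_3$ with
$a_1,a_2,a_3\geq 2$ edges, so that $n=a_1+a_2+a_3-1$. Let $sv$ be the
edge of $P_1$ at $v$, and let $ut$ be the edge of $P_2$ at $u$.
Deleting these two edges leaves a Hamiltonian path $T$ from $s$ to $t$,
and $C=P_1+P_2$ is a Steiner cycle for it. Root $T$ at $u$, and let $R$
be the arc of $C$ from $s$ to $t$ through $u$. The $i$th tour
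in~\eqref{eq:sum} omits one edge of $P_i$, uses the rest of $P_i$ twice
and uses the other two paths once. Its length is $n-1+a_i$.

Now take any tour of this graph. Its degrees are even, so the
multiplicities along each path have a common parity, and this parity is
odd for zero or two of the paths. If it is odd for none, the length is
at least $2(n-1)$. Otherwise let $P_i$ be the even path. By
connectivity at most one edge of $P_i$ is unused, so the length is at
least
\[
(n+1-a_i)+2(a_i-1)=n-1+a_i.
\]
The optimum is therefore $n-1+\min_i a_i$. When $a_1=a_2=a_3$ this
equals $(4n-2)/3$, so Theorem~\ref{thm:main} is tight. When $a_i=2$ and
the other two paths have five edges each, we have $n=11$. The $i$th
tour then has length $12$, while the other two have length $15>4n/3$.

We end with the question of when the theorem applies. The standard LP
relaxation minimizes $\sum_e x_e$ over all $x\geq 0$ that give each cut
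a total value of at least $2$. Iwata, Newman and Ravi ask whether LP
value $n$ guarantees a spanning tree with a Steiner cycle. The familiar
device of substituting the Petersen graph into itself shows that it
does not.

\begin{proposition}
There is a 3-connected cubic graph with $n=90$ and LP value $n$ in
which no spanning tree has a Steiner cycle.
\end{proposition}

\begin{proof}
The Petersen graph $P$ is cubic, 3-connected and not Hamiltonian. Call
a copy of $P$ with one vertex deleted a \emph{piece}. Form $G$ by
replacing each vertex of $P$ by a piece, attaching the three incident
edges to the three vertices of degree two, one to each.

We first check that every cut of $G$ has at least three edges. A cut
that splits no piece is a cut of $P$. Each piece that is split
contributes at least two edges, so we may suppose that exactly one
piece is split. If the other nine pieces lie on one side, contracting
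them to one vertex gives a cut of $P$. If they do not, a third cut edge
runs between two of them. Thus $G$ is 3-edge-connected and, being
cubic, 3-connected. The vector $x\equiv 2/3$ is feasible and has value
$n$, and the cuts around single vertices show that it is optimal.

Suppose that $C$ is a Steiner cycle for a spanning tree $T$. It uses
zero or two of the three edges leaving each piece. If it met every
piece, contracting the pieces would give a Hamiltonian cycle of $P$. So
$C$ misses some piece $Q$. Every vertex of $Q$ then has even degree in
$T$, and this degree must be two. Hence $T[Q]$ is a disjoint union of
paths, each incident with two edges of $T$ that leave $Q$. Only three
edges leave $Q$, so there is just one path. Together with its two
leaving edges, it gives a Hamiltonian cycle of $P$, a contradiction.
\end{proof}

\end{document}
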